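\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bsT}{{\boldsymbol{T}}}
\newcommand{\bsw}{{\boldsymbol{w}}}
\newcommand{\calH}{{\mathcal{H}}}
\newcommand{\rd}{\,{\mathrm{d}}}
\newcommand{\Qw}{Q_{\bsT}^{\bsw}}
\newcommand{\Qs}{Q_{\bsT}^{\bsw^{\ast}}}
\newcommand{\RT}{R_{\bsT}}

\title{Kernel Cubature Meets the Trapezoidal Rule:\\ A Short Proof of Rate Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel cubature equips a point set with the weights that are optimal for a reproducing kernel Hilbert space.
Kaarnioja, Klebanov, Schillings and Suzuki proved that, on the one-dimensional lattice with $n$ points, the optimal weights for the first-order unanchored Sobolev space integrate functions of smoothness two with error $\mathcal O(n^{-2})$.
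We prove this in a few lines: the rule is the quotient of two trapezoidal sums, one for the integrand and one for a fixed quadratic polynomial with integral one.
The argument gives an explicit constant and carries over to arbitrary nodes and coordinate weights.
\end{abstract}

\section{Introduction}

The expected value of a function $f\colon[0,1]\to\mathbb R$ under the uniform distribution is commonly approximated by a weighted sum,
\[
If:=\int_0^1 f(x)\rd x\;\approx\;\sum_{k=0}^{n-1}w_kf(t_k)=:\Qw f,
\]
with nodes $\bsT=(t_k)_{k=0}^{n-1}$ and weights $\bsw=(w_k)_{k=0}^{n-1}$.
On the lattice $t_k=k/n$, the equal weights $w_k=1/n$ leave an error of order $n^{-1}$ even for $f(x)=x$.
Kaarnioja, Klebanov, Schillings and Suzuki \cite{KKSS} use instead the weights $\bsw^\ast$ that minimize the worst-case error in the unanchored Sobolev space $\calH^1$.
Their main theoretical result \cite[Lemma~2]{KKSS} is that the rate doubles when the integrand has one more derivative:
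\begin{equation}\label{eq:main}
|If-\Qs f|=\mathcal O(n^{-2})\qquad\text{for every } f\in\calH^2.
\end{equation}

The proof in \cite{KKSS}, which is the only one we know of, starts from a closed formula for $\bsw^\ast$ that is stated without derivation.
It writes the error as an inner product of $f$ with an interpolation residual and integrates by parts.
It then evaluates a boundary value and the $L^2$ norm of the residual exactly, the latter through a weighted double sum of a piecewise polynomial with eleven terms.

In this note, all of these steps are replaced by the identity
\begin{equation}\label{eq:quotient}
\Qs f=\frac{\RT f}{\RT q},
\qquad
q(x):=\frac56+\frac{(1-x)^2}{2},
\end{equation}
where $\RT$ is the trapezoidal rule, completed by a rectangle after the last node.
The numerator is $If+\mathcal O(n^{-2})$ and the denominator is $1+\mathcal O(n^{-2})$, which gives \eqref{eq:main}.
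The identity holds because the kernel, with one argument fixed at a node, differs from $q$ by a piecewise linear function of mean zero that $\RT$ integrates exactly.

The link between the trapezoidal rule, Brownian motion and optimal quadrature is classical \cite{Diaconis,Ritter,Suldin}.
In particular, $\RT$ is the known optimal rule for the seminorm $\|f'\|_{L^2}$; see \cite[Section~2]{NZ}.
Closest to our argument is the work of Karvonen, Santin and Wenzel \cite[Theorem~1 and Section~5.2]{KSWlinear}, who identify kernel quadrature with the trapezoidal rule when the kernel is affine on either side of the diagonal and both endpoints are nodes.
Neither hypothesis holds in \eqref{eq:main}.
Rescaling a simple rule to obtain the optimal one is familiar from lattices with shift-invariant kernels, where the constant vector is an eigenvector of the Gram matrix \cite{JH}.
The trapezoidal pattern is also visible in the weights displayed in \cite[Section~3.1]{KKSS}, although it is not exploited there.
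Finally, the general theory of rate doubling for kernel interpolation \cite{KSWgeneral,Schaback,SK} imposes boundary conditions on $f$, whereas \eqref{eq:main} has none.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove \eqref{eq:main}, with an explicit constant, directly from the linear system that defines $\bsw^\ast$. The only error estimate needed is the textbook bound for the trapezoidal rule, whose proof is included. No result of \cite{KKSS} is used.
\item We extend the statement to arbitrary nodes, including all shifted lattices, and to every coordinate weight. As by-products we derive the weight formula stated in \cite{KKSS} and show that the rate is sharp.
\end{enumerate}

\noindent\textbf{Outline.}
Section~\ref{sec:notation} collects the definitions.
Section~\ref{sec:theory} contains the proof of \eqref{eq:main}, followed by its extension, and Section~\ref{sec:conclusion} comments on the scope of the method.

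\section{Preliminaries and Notation}\label{sec:notation}

We write $u_+:=\max(u,0)$, and all $L^p$ norms are taken over $(0,1)$.
Except in Section~\ref{sec:general}, the nodes are $t_k=k/n$, $k=0,\dots,n-1$, with $n\ge1$.
The subintervals into which the nodes divide $[0,1]$ are called \emph{cells}.

\subsection{The Kernel and the Corresponding Sobolev Space}

For $\alpha\in\{1,2\}$, let $\calH^\alpha$ consist of the functions $f\in C^{\alpha-1}[0,1]$ for which $f^{(\alpha-1)}$ is absolutely continuous and $f^{(\alpha)}\in L^2$.
This is the space $\calH^\alpha_{1,\mathbf 1}$ of \cite{KKSS}.
The kernel used there is
\[
K(t,x)=1+\tfrac12B_2(|x-t|)+(x-\tfrac12)(t-\tfrac12),
\qquad B_2(u)=u^2-u+\tfrac16 .
\]
Expanding and substituting $|x-t|=x-t+2(t-x)_+$, we obtain
\begin{equation}\label{eq:kernel}
K(t,x)=q(x)+g_t(x),
\qquad
g_t(x):=\frac{t^2}{2}-(t-x)_+,
\end{equation}
with $q$ as in \eqref{eq:quotient}.
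Note that $Iq=1$ and $Ig_t=0$, so that $IK(t,\cdot)=1$.

\subsection{Kernel Cubature}\label{sec:cubature}

\begin{definition}
The \emph{optimal weights} $\bsw^\ast$ solve the linear system
\begin{equation}\label{eq:gram}
\Qs K(t_\ell,\cdot)=\sum_{k=0}^{n-1}w_k^\ast K(t_\ell,t_k)=1,
\qquad \ell=0,\dots,n-1,
\end{equation}
and the rule $\Qs$ is called \emph{kernel cubature}.
\end{definition}

This is the definition in \cite{KKSS}, and the solution is unique for the usual reason.
With the inner product $\langle f,g\rangle=If\,Ig+I(f'g')$ on $\calH^1$, the kernel is reproducing:
\[
\langle f,K(t,\cdot)\rangle=If+\int_0^1(x-1)f'(x)\rd x+\int_0^tf'(x)\rd x=f(t).
\]
Evaluations at distinct points are linearly independent, hence so are the functions $K(t_k,\cdot)$, and their Gram matrix $(K(t_\ell,t_k))_{\ell,k}$ is invertible.

\section{Theoretical Considerations}\label{sec:theory}

We compare kernel cubature with the rule
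\[
\RT f:=\frac1n\sum_{k=0}^{n-2}\frac{f(t_k)+f(t_{k+1})}{2}+\frac1n f(t_{n-1}).
\]
Its weights are positive and sum to one.
It is exact for every continuous function that is affine between consecutive nodes and constant after the last one, and it obeys the classical trapezoidal estimate:

\begin{lemma}\label{lem:trapezoid}
For $f\in\calH^2$,
\[
|\RT f-If|\le n^{-2}\big(\tfrac12\|f'\|_{L^\infty}+\tfrac18\|f''\|_{L^1}\big).
\]
\end{lemma}

\begin{proof}
Between consecutive nodes $a<b$, two integrations by parts give
\begin{equation}\label{eq:cell}
(b-a)\frac{f(a)+f(b)}{2}-\int_a^bf(x)\rd x=\int_a^b\frac{(x-a)(b-x)}{2}\,f''(x)\rd x,
\end{equation}
and the factor in front of $f''$ lies between $0$ and $1/(8n^2)$.
On the last cell, $|f(x)-f(t_{n-1})|\le(x-t_{n-1})\|f'\|_{L^\infty}$, which integrates to $\|f'\|_{L^\infty}/(2n^2)$.
Summing over the cells gives the bound.
\end{proof}

\subsection{Rate Doubling on the One-Dimensional Lattice}

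\begin{theorem}\label{thm:main}
Let $n\ge1$ and $f\in\calH^2$. Then $\Qs f=\RT f/\RT q$ and
\[
|If-\Qs f|\le n^{-2}\big(|If|+\|f'\|_{L^\infty}+\|f''\|_{L^1}\big).
\]
\end{theorem}

\begin{proof}
The function $g_{t_\ell}$ is affine up to the node $t_\ell$ and constant afterwards, so $\RT g_{t_\ell}=Ig_{t_\ell}=0$.
By \eqref{eq:kernel},
\[
\RT K(t_\ell,\cdot)=\RT q\ge\min q=\tfrac56
\qquad\text{for every }\ell .
\]
Hence the rule $\RT/\RT q$ satisfies \eqref{eq:gram}, and it therefore equals $\Qs$.
Since $Iq=1$,
\[
\Qs f-If=\frac{(\RT f-If)-(\RT q-Iq)\,If}{\RT q}.
\]
By Lemma~\ref{lem:trapezoid}, applied to $f$ and to $q$, the absolute value of the right-hand side is at most
$\frac65n^{-2}\big(\frac12\|f'\|_{L^\infty}+\frac18\|f''\|_{L^1}+\frac58|If|\big)$.
\end{proof}

This completes the proof of \eqref{eq:main}.
Because $\|f'\|_{L^\infty}\le|I(f')|+\|f''\|_{L^1}$, the rate is moreover uniform over the unit ball of the Sobolev space $\calH^2$.

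\subsection{Arbitrary Nodes and Coordinate Weights}\label{sec:general}

The PDE experiment in \cite{KKSS} uses shifted lattices and weighted spaces, which \eqref{eq:main} does not cover even in one dimension.
We therefore record what the same argument gives for nodes $0\le t_0<\dots<t_{n-1}\le1$ and a coordinate weight $\gamma>0$.
The kernel is now $K_\gamma:=1+\gamma(K-1)$.
As in Section~\ref{sec:cubature}, it is reproducing for the inner product $If\,Ig+\gamma^{-1}I(f'g')$, and $\bsw^\ast$ is the unique solution of \eqref{eq:gram} with $K_\gamma$ in place of $K$.
Let $\delta$ be the length of the longest cell, and set
\begin{align*}
\RT f&:=t_0f(t_0)+\sum_{k=0}^{n-2}(t_{k+1}-t_k)\frac{f(t_k)+f(t_{k+1})}{2}+(1-t_{n-1})f(t_{n-1}),\\
\beta&:=\frac{t_0^3}{3}+\sum_{k=0}^{n-2}\frac{(t_{k+1}-t_k)^3}{12}+\frac{(1-t_{n-1})^3}{3}.
\end{align*}

\begin{proposition}\label{prop:general}
We have $\Qs=\RT/(1+\gamma\beta)$ and, for $f\in\calH^2$,
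\[
|If-\Qs f|\le\delta^2\big(\tfrac{\gamma}{3}|If|+\|f'\|_{L^\infty}+\tfrac18\|f''\|_{L^1}\big).
\]
In particular, the error on a shifted lattice is $\mathcal O(n^{-2})$, uniformly in the shift.
\end{proposition}

\begin{proof}
We evaluate $(\RT-I)K_\gamma(t_\ell,\cdot)$ cell by cell, using \eqref{eq:kernel}.
Between consecutive nodes $a<b$, the second derivative of $K_\gamma(t_\ell,\cdot)$ is $\gamma$, so \eqref{eq:cell} contributes $\gamma(b-a)^3/12$.
Up to additive constants, the function equals $\gamma x^2/2$ on $[0,t_0]$ and $\gamma(1-x)^2/2$ on $[t_{n-1},1]$.
These two cells contribute $\gamma t_0^3/3$ and $\gamma(1-t_{n-1})^3/3$.
Thus $\RT K_\gamma(t_\ell,\cdot)=1+\gamma\beta$ for every $\ell$, which identifies $\Qs$ and gives
\[
|If-\Qs f|\le\gamma\beta\,|If|+|\RT f-If|.
\]
The cell lengths sum to one, so $\beta\le\delta^2/3$.
The proof of Lemma~\ref{lem:trapezoid}, now with two end cells, bounds the second term by $\delta^2(\|f'\|_{L^\infty}+\frac18\|f''\|_{L^1})$.
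Finally, every shifted lattice has $\delta\le1/n$.
\end{proof}

\begin{remark}\label{rem:weights}
For $t_k=k/n$ and $\gamma=1$ we find $\beta=(n+3)/(12n^3)$. Hence, for $n\ge2$,
\[
\bsw^\ast=\frac{12n^2}{12n^3+n+3}\,\big(\tfrac12,1,\dots,1,\tfrac32\big),
\]
which is the formula stated in \cite{KKSS}.
The error for $f\equiv1$ is $1-\sum_kw_k^\ast=\beta/(1+\beta)\sim1/(12n^2)$, so the rate in \eqref{eq:main} cannot be improved.
\end{remark}

\begin{remark}
One might hope to deduce \eqref{eq:main} from the general bound \cite[Proposition~1]{KKSS},
\[
|If-\Qs f|\le e(\Qs,\calH^1)\operatorname{dist}_{\calH^1}(f,V_\bsT),
\]
where $e$ is the worst-case error and $V_\bsT$ is the span of the functions $K(t_k,\cdot)$.
This bound is too weak.
In the setting of Remark~\ref{rem:weights}, the first factor is $\|1-\sum_kw_k^\ast K(t_k,\cdot)\|_{\calH^1}=(1-\sum_kw_k^\ast)^{1/2}$, which has exact order $n^{-1}$.
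On the last cell, the derivative of any element of $V_\bsT$ is a multiple of $1-x$.
For $f(x)=x$ this implies
\[
\operatorname{dist}_{\calH^1}(f,V_\bsT)^2\ge\min_{c\in\mathbb R}\int_0^{1/n}(1-cu)^2\rd u=\frac1{4n},
\]
so the product decays no faster than $n^{-3/2}$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

On the one-dimensional lattice, kernel cubature for the first-order unanchored Sobolev space is a trapezoidal rule multiplied by a constant of size $1+\mathcal O(n^{-2})$.
The doubled rate of \cite{KKSS} is thus the ordinary second-order convergence of that rule, which also explains why the integrand needs no boundary conditions.
The argument relies on the ordering of the nodes along an interval.
It does not address the improved rates observed numerically in \cite{KKSS} for rank-1 lattices in higher dimensions.

\end{document}
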